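\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{sectsty}
\usepackage{hyperref}
\sectionfont{\large\sffamily\bfseries}
\subsectionfont{\normalsize\sffamily\bfseries}

\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cee}{\mathcal{C}}
\newcommand{\wpp}{w^+}
\newcommand{\wmm}{w^-}
\newcommand{\sym}[1]{\bigl\langle #1\bigr\rangle}
\newcommand{\caze}[2]{\smallskip\noindent\textbf{Case {#1}:} \textit{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\begin{document}

\title{\Large\sffamily\bfseries Sharp constants for the linear programming bounds\\ of cancer correlation clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
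\maketitle

\begin{abstract}
\noindent The C$^3$ method of Hou, Emad, Puleo, Ma and Milenkovic finds modules of cancer genes by correlation clustering with a bound on cluster sizes. Its weights satisfy $\wpp\le1\le\wpp+\wmm$, so negative weights may be arbitrarily large. The method removes the size constraint from the linear program (LP) and returns a clustering of cost at most $7C_1+2C_2$, where $C_1$ is the LP value and $C_2$ is a lower bound based on vertex degrees. This gives a $9$-approximation.
We determine the best constants in this inequality that are valid for all size bounds. A greedy rounding of the same LP achieves $3C_1+2C_2$, and neither coefficient can be lowered by any algorithm, however large the other is made. Thus the best ratio that $\max\{C_1,C_2\}$ can certify is exactly $5$.
For the same weights, we also round the LP that retains the size constraint. The positive errors cost at most twice its value and the negative errors at most its value, and each of these two constants is best possible. The resulting deterministic $3$-approximation improves on the previous ratio of about $6.275$ for this class of weights. In contrast, no rounding rule that reads only the size bound and an optimal solution of the size-free LP has a ratio below $3$.
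\end{abstract}

\section{Introduction}

Genes that drive a cancer through a common pathway are seldom mutated in the same patient, although together they may be mutated in many patients. This pattern suggests searching for driver pathways by clustering genes according to pairwise evidence. Hou et al.~\citep{Hou} developed the idea into the Cancer Correlation Clustering (C$^3$) method. Two features of the application shape their optimization problem. Modules have to be small enough to interpret, so clusters are limited to $K+1$ genes. Mutual exclusivity may have to be enforced strictly, so there is no upper limit on the penalty for grouping two genes.

Each feature has been studied extensively on its own. For unweighted instances with bounded cluster sizes, Puleo and Milenkovic~\citep{PM} gave a $6$-approximation based on linear programming and a combinatorial $7$-approximation. Ji et al.~\citep{Ji} lowered the ratio to $5.37$, and Ma et al.~\citep{Ma} recently obtained $1.7537+\varepsilon$ from the much larger cluster LP.

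In parallel, large negative weights have been studied without size bounds. Van Zuylen and Williamson~\citep{VZW} rounded the standard LP with ratio $3$ in the presence of pairs that must be separated. For that problem, stronger relaxations give ratios below $16/7$~\citep{AKV} and, most recently, $2+\varepsilon$~\citep{CX2}. Jafarov et al.~\citep{JKMM} obtained the ratio $3+2\ln(1/\gamma)$ for signed graphs with positive weights in $[\gamma,1]$ and negative weights at least $\gamma$. Under the Unique Games Conjecture, it is NP-hard to approximate the special case of cluster deletion within any constant below $2$~\citep{CX1,AKV,Adriaens}. One therefore cannot expect the guarantee of~\citep{Ma} to extend to the weights of C$^3$.

Much less is known when both features are present. The guarantee of C$^3$ is a ratio of $9$, obtained from an LP that ignores the size bound. To our knowledge, the best ratio for these weights is approximately $6.275$, obtained in~\citep{PM} from an LP that takes the size bound into account. Neither analysis comes with a matching example.

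Here we give matching upper and lower bounds for both kinds of LP. For the size-free LP, we find all pairs of coefficients for which the inequality underlying C$^3$ holds. For the size-constrained LP, we find all pairs of factors by which the positive and the negative errors can be bounded simultaneously. In both cases a single pair dominates all others, and it is attained by a deterministic polynomial-time algorithm. The second algorithm has ratio $3$, which is the ratio obtained from the standard LP in~\citep{VZW,JKMM} with no size bound at all.

Section~\ref{sec:approach} describes the clustering model and the ideas behind our algorithms. Section~\ref{sec:methods} specifies the weights, the algorithms and the lower bounds against which they are measured. Section~\ref{sec:results} states the guarantees and constructs the extremal examples, and Section~\ref{sec:discussion} discusses what remains open. The algorithms are analyzed in the Supplement.

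\section{Approach}\label{sec:approach}

In correlation clustering~\citep{BBC,CGW}, every edge $e$ of a complete graph $(V,E)$ has two nonnegative weights. A partition $\cee$ of $V$ pays $\wpp_e$ if it separates the endpoints of $e$, and pays $\wmm_e$ otherwise. We write $\cost^+(\cee)$ and $\cost^-(\cee)$ for the totals of these positive and negative errors, and $\cost(\cee)$ for their sum. A \emph{$K$-clustering} is a partition whose clusters have at most $K+1$ vertices, and $\OPT$ is the least cost of a $K$-clustering. The integer $K$ is part of the input.

The rounding procedure of C$^3$ takes an LP ball around an arbitrary pivot and splits the ball if it is too large. Our first algorithm instead lets the size bound determine the pivot. It selects the heaviest star with at most $K$ leaves, where a leaf is heavier the closer it is to the center. In a graph of maximum degree $K$, every vertex and its neighbors form a competing star. This allows a direct comparison with the degree-based lower bound of~\citep{Hou}.

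Our second algorithm selects the heaviest ball of radius $1/2$, regardless of its size. The main difficulty is to find a good subset when this ball is too large. We shrink the ball fractionally, along a curve on which two estimates can be combined: one says that the pivot is heaviest, and the other is the size constraint at the pivot. The fractional set is then rounded without loss.

Several ingredients come from earlier work. Kalhan, Makarychev and Zhou~\citep{KMZ} chose pivots by maximizing a distance-weighted ball size, in a setting without size bounds. The threshold $1/2$ is used in the $2$-approximation for cluster deletion of Veldt, Gleich and Wirth~\citep{VGW}. Comparison with a subgraph of bounded degree goes back to~\citep{PM}, and the last step of our second algorithm is the pipage rounding of Ageev and Sviridenko~\citep{AS}.

\section{Methods}\label{sec:methods}

Throughout, $(t)_+=\max\{t,0\}$. Statements about running time assume rational input.

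\subsection{Clustering Weights}

For $0<\gamma\le1$, we call an instance \emph{$\gamma$-admissible} if
\begin{equation}
\wpp_e\le1\quad\text{and}\quad \wpp_e+\wmm_e\ge\gamma\qquad\text{for all }e\in E.
\end{equation}
The weights of C$^3$ are rescaled so as to be $1$-admissible, and smaller values of $\gamma$ let us measure the benefit of that rescaling. The $1$-admissible instances include those obeying the \emph{probability constraints} $\wpp_e+\wmm_e=1$. These in turn include the \emph{unweighted} instances, in which each pair $(\wpp_e,\wmm_e)$ is $(1,0)$ or $(0,1)$.

\subsection{Clustering Algorithms}

The \emph{size-free LP} is
\begin{align}
\text{minimize}\quad & L(x)=\sum_{e\in E}\bigl(\wpp_ex_e+\wmm_e(1-x_e)\bigr)\\
\text{subject to}\quad & x_{vv'}\le x_{uv}+x_{uv'}\quad(u,v,v'\in V),\qquad 0\le x_e\le1\quad(e\in E),\nonumber
\end{align}
where $x_{vv}=0$. Write $y=1-x$, so that $y_{vv}=1$. The \emph{size-constrained LP}, which is the relaxation of the integer program in~\citep{Hou}, also requires
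\begin{equation}\label{eq:size}
\sum_{v\in V}y_{uv}\le K+1\qquad(u\in V).
\end{equation}

Algorithm~\ref{alg:star} rounds the size-free LP. Like the procedure in~\citep{Hou}, it does not read the weights. The best star at a given center consists of the nearest remaining vertices, so after sorting the distances the algorithm needs $O(|V|^3)$ operations for any $K$.

\begin{algorithm}[ht]
\caption{Rounding by heaviest stars}\label{alg:star}
\begin{algorithmic}
\STATE \textbf{Input:} a feasible solution $x$ of the size-free LP, the bound $K$, and a radius $r\in(0,1/2]$.
\STATE Put $U=V$ and $z_{uv}=(1-x_{uv}/r)_+$ for all $u,v$.
\WHILE{$U\ne\emptyset$}
\STATE Among all $(u,S)$ with $u\in S\subseteq\{v\in U: x_{uv}<r\}$ and $|S|\le K+1$, choose one maximizing $\sum_{v\in S}z_{uv}$.
\STATE Output $S$ and remove it from $U$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ball} rounds the size-constrained LP and requires some notation. With the convention $\wpp_{vv}=1$, define for every pair $e=vv'$, including pairs with $v=v'$,
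\begin{equation}\label{eq:bdm}
b_e=2\bigl(\wpp_ex_e+(1-\wpp_e)y_e\bigr),\qquad d_e=\wpp_e-b_e,\qquad m_e=(2\wpp_e-1)y_e .
\end{equation}
For the set $U$ of unclustered vertices and $p\in[0,1]^U$, let
\begin{equation}\label{eq:F}
F(p)=\sum_{v\in U}\sum_{v'\in U}\bigl(m_{vv'}\,p_vp_{v'}-d_{vv'}\,p_v\bigr).
\end{equation}
Given a pivot $u$, let $B=\{v\in U:x_{uv}<1/2\}$. For $v\in B$, put $\zeta_v=1-2x_{uv}$ and $a_v=1-\zeta_v$. For $s\in[0,2]$, put $\theta=\min\{s,1\}$ and $\eta=(s-1)_+$, and define
\begin{equation}\label{eq:curve}
h_v=\frac{\theta\,a_v(a_v+\eta\zeta_v)}{1+\zeta_v},\qquad p_v(s)=\frac1{1+h_v}\qquad(v\in B).
\end{equation}
Outside $B$ we set $p_v(s)=0$. On $B$ we have $p_v(0)=1$ and $p_v(2)=y_{uv}$. Hence, if $|B|>K+1$, then~\eqref{eq:size} and continuity give a value of $s$ with $\sum_vp_v(s)=K+1$. This value may be irrational; the Supplement shows that polynomially many bisection steps suffice.

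\begin{algorithm}[ht]
\caption{Rounding by shrinking heaviest balls}\label{alg:ball}
\begin{algorithmic}
\STATE \textbf{Input:} a feasible solution $x$ of the size-constrained LP, the bound $K$, and the weights $\wpp$.
\STATE Put $U=V$ and $z_{uv}=(1-2x_{uv})_+$ for all $u,v$.
\WHILE{$U\ne\emptyset$}
\STATE Choose $u\in U$ maximizing $\sum_{v\in U}z_{uv}$, and put $B=\{v\in U:x_{uv}<1/2\}$.
\IF{$|B|\le K+1$}
\STATE Put $S=B$.
\ELSE
\STATE Put $p=p(s)$, where $s$ satisfies $\sum_vp_v(s)=K+1$.
\WHILE{$p$ has two fractional coordinates}
\STATE Shift mass between them until one is integral, in the direction that gives the larger final value of $F$.
\ENDWHILE
\STATE Put $S=\{v:p_v=1\}$.
\ENDIF
\STATE Output $S$ and remove it from $U$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Evaluation methods}

We measure clusterings against three lower bounds on $\OPT$. The first two are those of~\citep{Hou}.

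\textbf{The size-free bound.} $C_1$ is the optimal value of the size-free LP.

\textbf{The degree bound.} $C_2$ is the minimum of $\sum_{e\in Y}\wpp_e$ over all $Y\subseteq E$ such that $(V,E\setminus Y)$ has maximum degree at most $K$. The edges separated by any $K$-clustering form such a set $Y$.

\textbf{The size-constrained bound.} $C_3$ is the optimal value of the size-constrained LP.

In this notation, the guarantee of~\citep{Hou} for $1$-admissible instances is $\cost(\cee)\le7C_1+2C_2\le9\max\{C_1,C_2\}$.

\section{Results}\label{sec:results}

\subsection{Performance evaluation}

Our first theorem gives the best form of the C$^3$ guarantee.

\begin{theorem}\label{thm:free}
Let $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] For every $\gamma$-admissible instance and every feasible solution $x$ of the size-free LP, Algorithm~\ref{alg:star} with $r=1/(2+\gamma)$ returns a $K$-clustering $\cee$ with
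\[
\cost(\cee)\le\Bigl(1+\frac2\gamma\Bigr)L(x)+\frac2\gamma\,C_2 .
\]
\item[(b)] Constants $c_1,c_2\ge0$ satisfy $\OPT\le c_1C_1+c_2C_2$ for all $\gamma$-admissible instances and all $K$ if and only if $c_1\ge1+2/\gamma$ and $c_2\ge2/\gamma$.
\item[(c)] The least $c$ such that $\OPT\le c\max\{C_1,C_2\}$ for all $\gamma$-admissible instances and all $K$ is $1+4/\gamma$.
\end{enumerate}
Parts (b) and (c) remain true if $C_1$ is replaced by the least cost of a clustering with no size bound. For $\gamma=1$, they also remain true if only unweighted instances are allowed.
\end{theorem}

For the weights of C$^3$, the coefficient $7$ thus becomes $3$, the coefficient $2$ was already optimal, and the certified ratio becomes $5$. Solving the size-free problem exactly would not improve these constants, even though its LP has integrality gap at least $2$~\citep{CGW}. The constants also grow linearly in $1/\gamma$, whereas the loss without size bounds is logarithmic for the signed instances of~\citep{JKMM}. Our examples for Theorem~\ref{thm:free} belong to that class.

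Retaining the size constraint leads to a better approximation ratio.

\begin{theorem}\label{thm:constrained}
Consider $1$-admissible instances.
\begin{enumerate}
\item[(a)] For every feasible solution $x$ of the size-constrained LP, Algorithm~\ref{alg:ball} returns a $K$-clustering $\cee$ that separates all pairs with $x_e=1$ and satisfies $\cost^+(\cee)\le2L(x)$. It has a deterministic polynomial-time implementation. If $x$ is optimal, then
\[
\cost^+(\cee)\le2C_3,\qquad\cost^-(\cee)\le C_3,\qquad\text{and hence}\qquad\cost(\cee)\le3\,\OPT .
\]
\item[(b)] Let $c^+,c^-\ge0$ be constants. Every instance has, for every $K$, a $K$-clustering with $\cost^+\le c^+C_3$ and $\cost^-\le c^-C_3$ if and only if $c^+\ge2$ and $c^-\ge1$.
\end{enumerate}
\end{theorem}

When mutual exclusivity is an absolute requirement and all compatible pairs are equally attractive, the problem becomes \emph{size-bounded cluster deletion}. Here one deletes as few edges as possible from a graph so that every component is a clique on at most $K+1$ vertices.

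\begin{corollary}
Size-bounded cluster deletion has a deterministic polynomial-time $2$-approximation.
\end{corollary}
\begin{proof}
Give the weights $(1,0)$ to edges and $(0,1)$ to nonedges. Solve the size-constrained LP with $x_e=1$ imposed on nonedges. This is a relaxation of the problem, and the first assertion of Theorem~\ref{thm:constrained}(a) applies to its solution.
\end{proof}

Since $K$ is part of the input, this ratio is optimal under the Unique Games Conjecture unless P${}={}$NP~\citep{CX1,AKV,Adriaens}.

Theorem~\ref{thm:free} limits what can be proved by comparison with $C_1$ and $C_2$. Our last result concerns the true approximation ratio. A \emph{distance-only rule} is a possibly randomized procedure that receives only $K$ and an optimal solution of the size-free LP, and returns a $K$-clustering. The rounding procedure of C$^3$ is such a rule when its pivots and splits are chosen without further data.

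\begin{theorem}\label{thm:blind}
No distance-only rule has an expected approximation ratio bounded by a constant below $3$ for all $K$, even under the probability constraints and with unlimited running time. Under the probability constraints, a deterministic distance-only rule based on exhaustive search has ratio $3$.
\end{theorem}

\subsection{Constructing extremal instances}

We now prove the lower bounds. Let $n\ge4$ be even, and let $N$ be a perfect matching on $n$ vertices.

\begin{observation}\label{obs:count}
Suppose that the largest cluster of a partition of these vertices has size $n-j$. The partition separates at most $j$ edges of $N$ and at least $j(n/2-1)$ edges outside $N$. If $j\ge1$, it separates at least $n-1$ edges in all.
\end{observation}
\begin{proof}
Each separated edge of $N$ has an endpoint outside the largest cluster. Every vertex is separated from at least $j$ others, so at least $jn/2$ edges are separated. Finally, $j(n-j)\ge n-1$ edges leave the largest cluster when $j\ge1$.
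\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(b) and (c)]
The upper bounds follow from part (a). For the lower bounds take $K=n-2$, so that every $K$-clustering of $n$ vertices has $j\ge1$.

In the instance $I_1$, the edges of $N$ have weights $(\wpp,\wmm)=(0,\gamma)$ and all other edges have weights $(1,0)$. A single cluster costs $\gamma n/2$, so $C_1\le\gamma n/2$. The choice $Y=N$ shows that $C_2=0$. By Observation~\ref{obs:count}, a partition with $j=1$ costs at least $n-2+\gamma(n/2-1)$, and one with $j\ge2$ costs at least
\[
j(n/2-1)+\gamma(n/2-j)\ge j(n/2-2)+\gamma n/2 .
\]
Therefore $\OPT\ge n-4+\gamma n/2$. Letting $n\to\infty$ gives $c_1\ge1+2/\gamma$, whatever the value of $c_2$.

In the instance $I_2$, the edges of $N$ have weights $(\gamma,0)$ and all other edges have weights $(1,0)$. Now a single cluster costs nothing, so $C_1=0$, and $Y=N$ gives $C_2\le\gamma n/2$. Every $K$-clustering separates at least $n-2$ edges outside $N$. Hence $c_2\ge2/\gamma$.

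For (c), take disjoint copies of $I_1$ and $I_2$, and give the weights $(0,1)$ to all edges between them. Using the two copies as clusters shows that $C_1\le\gamma n/2$. Deleting both matchings and all edges between the copies shows that $C_2\le\gamma n/2$. A $K$-clustering induces a $K$-clustering of each copy, so $\OPT\ge2n-6+\gamma n/2$. This gives $c\ge1+4/\gamma$.

Each upper bound on $C_1$ above is the cost of an actual partition, and all three instances are unweighted when $\gamma=1$. This proves the last two assertions of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constrained}(b)]
Sufficiency follows from part (a). For necessity, first take $I_2$ with $\gamma=1$ and $K=n-2$. The constant vector $x_e=1/(n-1)$ is feasible, so $C_3\le n/2$. Every $K$-clustering has $\cost^+\ge n-1$, and therefore $c^+\ge2$.

Next take $I_1$ with $\gamma=1$ and $K=n-1$, so that again $C_3\le n/2$. A partition with $\cost^+\le c^+n/2$ has $j\le2c^+$ by Observation~\ref{obs:count}. It then has $\cost^-\ge n/2-2c^+$. Letting $n\to\infty$ gives $c^-\ge1$.
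\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Take $K=n-2$ and $0<\delta<1/2$, and choose a vertex $q$ uniformly at random. Give the weights $(\frac12+\delta,\frac12-\delta)$ to the edges at $q$ and $(1,0)$ to all others. Isolating $q$ shows that $\OPT\le(n-1)(\frac12+\delta)$.

Since $\wpp_e>\wmm_e$ for every $e$, the unique optimum of the size-free LP is $x=0$. The output of the rule is therefore independent of $q$. It separates at least $n-1$ edges, each of which avoids $q$ with probability $1-2/n$. It also pays at least $\frac12-\delta$ for each edge at $q$. Thus, for some $q$, its expected cost is at least $(n-1)(\frac32-\delta-\frac2n)$. The resulting lower bound on the ratio tends to $3$ as $n\to\infty$ and $\delta\to0$.

For the upper bound we use the triangle inequality, much as in the downsizing argument of~\citep{Ma}. Identify a partition with the indicator vector of its separated edges. Under the probability constraints, $\cost(\cee)=\|\cee-\wmm\|_1$, and $\|x-\wmm\|_1\le L(x)$ by convexity. Let the rule return a $K$-clustering $\cee$ nearest to $x$ in the $\ell_1$ norm, and let $\cee^*$ be an optimal $K$-clustering. Then
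\[
\cost(\cee)\le\|\cee^*-x\|_1+\|x-\wmm\|_1\le\OPT+2L(x)\le3\,\OPT.\qedhere
\]
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

The guarantee of C$^3$ can be improved from $7C_1+2C_2$ to $3C_1+2C_2$ by changing only the rounding step, and no smaller constants hold for all size bounds. The size constraint was removed from the LP in~\citep{Hou} because the available rounding procedures tended to give very small clusters. Algorithm~\ref{alg:ball} offers a way to keep that constraint. Each of its clusters is either the whole remaining ball around the pivot or a set of exactly $K+1$ genes, and its approximation ratio is $3$. These are worst-case results, and we have not evaluated the algorithms on tumor data.

Two questions remain open for $1$-admissible weights. First, the two constants in Theorem~\ref{thm:constrained} are forced by different instances, so we do not claim that their sum is optimal. We have shown only that the integrality gap of the size-constrained LP lies between $2$ and $3$. Second, the best ratio of a polynomial-time distance-only rule lies between $3$ and $5$. By Theorem~\ref{thm:free}(c), a proof of any ratio below $5$ must use more than the lower bound $\max\{C_1,C_2\}$.

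\begin{thebibliography}{99}\small
\bibitem{Adriaens} F.~Adriaens. CKR partitions and lower bounds for constrained correlation clustering and variants. arXiv:2608.08291, 2026.
\bibitem{AS} A.~A. Ageev and M.~I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 8:307--328, 2004.
\bibitem{AKV} S.~Azizeddin, E.~Kipouridis, and N.~Varma. Constrained correlation clustering: towards optimality. arXiv:2608.05700, 2026.
\bibitem{BBC} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 56:89--113, 2004.
\bibitem{CX1} Y.~Cao and Y.~Xu. Cluster deletion is as hard to approximate as vertex cover. arXiv:2608.04883, 2026.
\bibitem{CX2} Y.~Cao and Y.~Xu. Optimal approximation for constrained correlation clustering via repulsion. arXiv:2611.04784, 2026.
\bibitem{CGW} M.~Charikar, V.~Guruswami, and A.~Wirth. Clustering with qualitative information. \emph{J. Comput. Syst. Sci.}, 71:360--383, 2005.
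\bibitem{Hou} J.~P. Hou, A.~Emad, G.~J. Puleo, J.~Ma, and O.~Milenkovic. A new correlation clustering method for cancer mutation analysis. arXiv:1601.06476, 2016.
\bibitem{JKMM} J.~Jafarov, S.~Kalhan, K.~Makarychev, and Y.~Makarychev. Correlation clustering with asymmetric classification errors. In \emph{Proc. ICML}, 2020.
\bibitem{Ji} S.~Ji, Y.~Cheng, J.~Tan, and Z.~Zhao. An improved approximation algorithm for the capacitated correlation clustering problem. \emph{Int. J. Found. Comput. Sci.}, 2024.
\bibitem{KMZ} S.~Kalhan, K.~Makarychev, and T.~Zhou. Correlation clustering with local objectives. In \emph{Proc. NeurIPS}, 2019.
\bibitem{Ma} C.~Ma, G.~Chen, Y.~Chen, G.~Lin, J.~Ma, and L.~Wang. Improved approximation algorithms for capacitated cluster editing. arXiv:2611.05916, 2026.
\bibitem{PM} G.~J. Puleo and O.~Milenkovic. Correlation clustering with constrained cluster sizes and extended weights bounds. \emph{SIAM J. Optim.}, 25:1857--1872, 2015.
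\bibitem{VZW} A.~van Zuylen and D.~P. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. \emph{Math. Oper. Res.}, 34:594--620, 2009.
\bibitem{VGW} N.~Veldt, D.~F. Gleich, and A.~Wirth. A correlation clustering framework for community detection. In \emph{Proc. WWW}, 2018.
\end{thebibliography}

\newpage
\section*{Supplement -- Theoretical Performance Guarantees}

Both analyses assign a nonnegative budget to every edge. When a cluster $S$ is removed from $U$, its \emph{surplus} is the total budget of the edges inside $U$ that meet $S$, minus the positive weight of the edges between $S$ and $U\setminus S$. Each budget and each positive error is counted in exactly one iteration. Hence, if every surplus is nonnegative, then $\cost^+(\cee)$ is at most the sum of all budgets.

\subsection*{The size-free LP: proof of Theorem~\ref{thm:free}(a)}

Let $Y$ attain the minimum defining $C_2$, and let $M=E\setminus Y$. Put $t_e=x_e/r$, so that $z_e=(1-t_e)_+$. Give the edge $e$ the budget
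\[
\beta_e=\frac1\gamma\Bigl(\wpp_et_e+\wmm_e(2-t_e)_++2\wpp_e\,\mathbf 1[e\in Y]\Bigr).
\]
Consider an iteration that selects $(u,S)$, and let $Z=\sum_{v\in S}z_{uv}$. Note that $Z\le|S|$.

\textbf{Edges within $S$.} For such an edge $e=vv'$, the triangle inequality gives $2-t_e\ge z_{uv}+z_{uv'}>0$. If $e\in Y$, then $\wpp_e+\wmm_e\ge\gamma$ gives $\beta_e\ge2-t_e$. If $e\in M$, it gives
\[
\beta_e\ge\min\{t_e,2-t_e\}=2-t_e-2z_e .
\]
Moreover, the sum of $2-t_e$ over the edges within $S$ is at least $(|S|-1)Z\ge|S|(Z-1)$.

\textbf{Edges between $S$ and $U\setminus S$.} If $e\in Y$, then $\beta_e-\wpp_e\ge0$. If $e\in M$, then $\gamma\le1$ and $\wpp_e\le1$ give $\beta_e-\wpp_e\ge\wpp_e(t_e-1)\ge-z_e$.

\smallskip
Adding these estimates, we find that the surplus of $S$ is at least
\[
\sum_{v\in S}\Bigl(Z-1-\sum_{v'\in U:\ vv'\in M}z_{vv'}\Bigr).
\]
A vertex $v$ has at most $K$ neighbors in $M$. Together with those neighbors that lie in $U$ at distance less than $r$, it forms one of the stars considered by the algorithm. The weight of this star is $1+\sum_{v'}z_{vv'}$, and it is at most $Z$. Every summand is therefore nonnegative, and so $\cost^+(\cee)\le\sum_e\beta_e$.

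Every edge within a cluster has $t_e<2$. Consequently,
\[
\cost(\cee)\le\sum_e\wpp_e\,\frac{t_e}\gamma+\sum_{e:\ t_e<2}\wmm_e\Bigl(\frac{2-t_e}\gamma+1\Bigr)+\frac2\gamma\,C_2 .
\]
Since $t_e=(2+\gamma)x_e$, the coefficient of $\wpp_e$ is $(1+2/\gamma)x_e$, and the coefficient of $\wmm_e$ in the second sum is $(1+2/\gamma)(1-x_e)$. This proves the bound.\qed

\subsection*{The size-constrained LP: proof of Theorem~\ref{thm:constrained}(a)}

Every cluster of Algorithm~\ref{alg:ball} lies in an open ball of radius $1/2$, so it contains no pair with $x_e=1$. The bound on negative errors then follows from a simple consequence of optimality.

\begin{lemma}\label{lem:support}
If $x$ is optimal for the size-constrained LP, then $\sum_{e:\ x_e<1}\wmm_e\le L(x)$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, the vector $\min\{1,(1+\varepsilon)x\}$ satisfies the triangle inequalities. It is at least $x$ in every coordinate, so it also satisfies~\eqref{eq:size}. For small $\varepsilon$, its objective value is $L(x)+\varepsilon\sum_{x_e<1}(\wpp_e-\wmm_e)x_e$. The last sum is therefore nonnegative, and
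\[
\sum_{x_e<1}\wmm_e\le\sum_{x_e<1}\bigl(\wmm_e+(\wpp_e-\wmm_e)x_e\bigr)\le L(x).\qedhere
\]
\end{proof}

From now on, $x$ is any feasible solution and $z_e=(2y_e-1)_+$. We use the budgets $b_e$ of~\eqref{eq:bdm}. Since $1-\wpp_e\le\wmm_e$, their sum is at most $2L(x)$. The definitions give
\begin{equation}\label{eq:ident}
d_e=\wpp_e(2y_e-1)-2(1-\wpp_e)y_e\le z_e,\qquad m_e-d_e=b_e/2,\qquad b_{vv}=0 .
\end{equation}

\begin{observation}\label{obs:pipage}
The surplus of a set $S\subseteq U$ is $F(\mathbf 1_S)$. Started at any $p\in[0,1]^U$ that is supported on $B$ and has sum $K+1$, the inner loop of Algorithm~\ref{alg:ball} produces a set $S\subseteq B$ with $|S|=K+1$ and $F(\mathbf 1_S)\ge F(p)$.
\end{observation}
\begin{proof}
In $F(\mathbf 1_S)$, an edge within $S$ contributes $2(m_e-d_e)=b_e$, an edge leaving $S$ contributes $-d_e=b_e-\wpp_e$, and the diagonal contributes nothing.

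When mass is shifted between $v$ and $v'$, the function $F$ is quadratic in the amount shifted, with leading coefficient $m_{vv}+m_{v'v'}-2m_{vv'}=2-2m_{vv'}\ge0$. By convexity, one end of the feasible segment is at least as good as the current point. Each step makes another coordinate integral. Since the sum is an integer, exactly one fractional coordinate cannot remain.
\end{proof}

It remains to show that $F$ is nonnegative at the selected point of the curve~\eqref{eq:curve}. We will reduce this to an inequality for a single pair $v,v'\in B$. Fix $s\in[0,2]$ and put
\[
\lambda_v=\frac{\theta\zeta_v}{1+\zeta_v}\in[0,1].
\]
We drop subscripts, and use primes for quantities belonging to $v'$. For an expression $\varphi$, let $\sym{\varphi}$ denote the sum of $\varphi$ and the expression obtained by exchanging $v$ and $v'$. Define $\sigma=\zeta+\zeta'$, $\Lambda=\sym{\lambda(1+h')}$, and
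\begin{align}
R&=-\sym{(1-\lambda)(1+h')\zeta'+\lambda a\bigl(a'-h'(1+\zeta')\bigr)}\label{eq:R1}\\
&=-\sigma+\sym{\lambda(\zeta'-aa')-h\zeta}+\sym{\lambda h'(\zeta'+a+a\zeta')}.\label{eq:R2}
\end{align}

\begin{lemma}\label{lem:scalar}
For all $s\in[0,2]$ and $\zeta,\zeta'\in[0,1]$, we have $\Lambda\le1$ and
\begin{align*}
E_1&:=\sigma-\Lambda(\sigma-1)+R\ge0&&\text{if }\sigma\ge1,\\
E_2&:=1+R\ge0&&\text{if }\sigma\le1,\\
E_3&:=\sigma(1+h+h')+R\ge0&&\text{if }\sigma\le1.
\end{align*}
\end{lemma}
\begin{proof}
We have $\lambda\le\zeta/(1+\zeta)$ and $1+h\le2/(1+\zeta)$. Since $(1+\zeta)(1+\zeta')-2\sigma=aa'\ge0$, it follows that
\[
\Lambda\le\frac{2\sigma}{(1+\zeta)(1+\zeta')}\le1 .
\]
Also, \eqref{eq:R2} and the identity $\zeta'-(\sigma-1)=a$ give
\begin{equation}\label{eq:E1}
E_1=\sym{\lambda a\bigl(\zeta'+h'(2+\zeta')\bigr)-h\zeta}.
\end{equation}

\caze{1}{$0\le s\le1$.} Put $f=\theta/(1+\zeta)$, so that $\lambda=f\zeta$ and $h=fa^2$. In~\eqref{eq:R2} and~\eqref{eq:E1} we discard the nonnegative terms containing $\lambda h'$ or $\lambda'h$. For $\sigma\ge1$, this gives
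\[
E_1\ge\sym{f\zeta a(\zeta'-a)}=(\sigma-1)\sym{f\zeta a}\ge0 .
\]
Now let $\sigma\le1$. Since $\zeta'-aa'-a^2=-(1-\sigma)(2-\zeta)$, we obtain
\[
E_2\ge(1-\sigma)\Bigl(1-\sym{f\zeta(2-\zeta)}\Bigr).
\]
The identity $(1+\zeta)^2-3\zeta(2-\zeta)=(2\zeta-1)^2$ shows that $f\zeta(2-\zeta)\le(1+\zeta)/3$. Thus $\sym{f\zeta(2-\zeta)}\le(2+\sigma)/3\le1$, and $E_2\ge0$. Finally, using $a\zeta'-\zeta a'=a-a'$,
\[
E_3\ge\sym{h\zeta'+\lambda(\zeta'-aa')}=(f+f')\zeta\zeta'+(a-a')(fa-f'a').
\]
This is nonnegative, because $fa=\theta a/(2-a)$ is nondecreasing in $a$.

\caze{2}{$s=2$.} Here $h=a/(1+\zeta)$ and $\lambda=\zeta/(1+\zeta)$. We have $\lambda a=h\zeta$ and $\zeta'+h'(2+\zeta')\ge\zeta'+a'=1$, so~\eqref{eq:E1} gives $E_1\ge0$. Since $a'=h'(1+\zeta')$ and $(1+h')\zeta'=2\lambda'$, equation~\eqref{eq:R1} becomes $R=-2\lambda-2\lambda'+4\lambda\lambda'$. Therefore
\[
E_2=(1-2\lambda)(1-2\lambda')\ge0,\qquad
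E_3\ge\sigma(1+h+h')-\sym{(1+h)\zeta}=h\zeta'+h'\zeta\ge0 .
\]

\caze{3}{$1<s<2$.} On $[1,2]$, the numbers $\lambda,\lambda'$ are constant and $h,h'$ are affine in $s$. None of $E_1,E_2,E_3$ contains a product of two $h$-variables, so each is affine in $s$. The claim follows from the cases $s=1$ and $s=2$.
\end{proof}

\begin{lemma}\label{lem:curve}
Let $u$ and $B$ be chosen as in Algorithm~\ref{alg:ball}. If $s=0$, or if $\sum_vp_v(s)=K+1$, then $F(p(s))\ge0$.
\end{lemma}
\begin{proof}
Write $p=p(s)$. For $v\in B$, let $o_v=\sum_{q\in U\setminus B}z_{vq}$.

\textbf{Edges leaving $B$.} The pivot maximizes $\sum_{q\in U}z_{uq}$, and this sum equals $\sum_{v'\in B}\zeta_{v'}$. Hence
\begin{equation}\label{eq:max}
o_v\le\sum_{v'\in B}(\zeta_{v'}-z_{vv'}).
\end{equation}
For a second estimate, take $q\in U\setminus B$, so that $2y_{uq}\le1$. If $z_{vq}>0$, then the triangle inequality gives $2y_{uq}\ge\zeta_v+z_{vq}$, and thus
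\[
z_{vq}\le2y_{uq}-\zeta_v\le2y_{uq}\,a_v .
\]
The bound $z_{vq}\le2y_{uq}a_v$ also holds when $z_{vq}=0$. Sum it over $q$ and apply~\eqref{eq:size} at $u$. If $\sum_vp_v=K+1$, we obtain
\begin{equation}\label{eq:cap}
o_v\le2a_v\Bigl(K+1-\sum_{v'\in B}y_{uv'}\Bigr)=a_v\sum_{v'\in B}(2p_{v'}-1-\zeta_{v'}).
\end{equation}
We combine~\eqref{eq:max} and~\eqref{eq:cap} with weights $1-\lambda_v$ and $\lambda_v$. When $s=0$ we have $\lambda_v=0$, so~\eqref{eq:cap} is not needed. By~\eqref{eq:ident}, $\sum_{q\in U\setminus B}d_{vq}\le o_v$. Substituting into~\eqref{eq:F} gives $F(p)\ge\sum_{v\in B}\sum_{v'\in B}G_{vv'}$, where
\[
G_{vv'}=m_{vv'}p_vp_{v'}-p_v\Bigl(d_{vv'}+(1-\lambda_v)(\zeta_{v'}-z_{vv'})+\lambda_va_v(2p_{v'}-1-\zeta_{v'})\Bigr).
\]

\textbf{Pairs within $B$.} Fix $v,v'\in B$, possibly equal, and omit the subscript $vv'$. Since $1/p_v=1+h$ and $1/p_{v'}=1+h'$, equation~\eqref{eq:R1} yields
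\[
\Gamma:=\frac{G_{vv'}+G_{v'v}}{p_vp_{v'}}=2m+(2+h+h')(z-d)-\Lambda z+R .
\]
We show that $\Gamma\ge0$. The triangle inequality through $u$ gives $2y\ge\sigma$, and hence $z\ge(\sigma-1)_+$. The expression $\Gamma$ is affine in $\wpp\in[0,1]$, so it suffices to consider the two extreme values.

If $\wpp=1$, then $m=y$ and $z-d=(1-2y)_+$. Since $2y+(1-2y)_+=1+z$,
\[
\Gamma\ge1+(1-\Lambda)z+R .
\]
As $\Lambda\le1$, the right side is at least $E_1$ when $\sigma\ge1$, and at least $E_2$ when $\sigma\le1$.

If $\wpp=0$, then $m=-y$ and $d=-2y$, so
\[
\Gamma=2y(1+h+h')+(2+h+h'-\Lambda)z+R .
\]
When $\sigma\le1$, this is at least $E_3$. When $\sigma\ge1$, we have $2y=1+z$, and again $\Gamma\ge1+(1-\Lambda)z+R\ge E_1$.

In every case, Lemma~\ref{lem:scalar} gives $\Gamma\ge0$. Summing over the pairs proves that $F(p)\ge0$.
\end{proof}

If $|B|\le K+1$, then $\mathbf 1_B=p(0)$, and Lemma~\ref{lem:curve} shows that the cluster $B$ has nonnegative surplus. If $|B|>K+1$, then Lemma~\ref{lem:curve} and Observation~\ref{obs:pipage} give the same conclusion for the selected set $S$.

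\textbf{Running time.} Only the choice of $s$ needs attention. Let $n=|V|$, and let $D$ be a common denominator of all the numbers $b_e$ and $\wpp_e$; it may be taken to have polynomially many bits. Every surplus is an integer multiple of $1/D$. By bisection, find rational numbers $s_1<s_2$ in $[0,2]$ with
\[
\sum_vp_v(s_1)>K+1\ge\sum_vp_v(s_2)\qquad\text{and}\qquad s_2-s_1<\frac1{4n^2D}.
\]
Some $s^*\in[s_1,s_2]$ satisfies $\sum_vp_v(s^*)=K+1$. Let $\tilde p$ be the convex combination of $p(s_1)$ and $p(s_2)$ whose coordinates sum to $K+1$; it is a rational vector. Each $p_v(s)$ is $1$-Lipschitz in $s$, so $\|\tilde p-p(s^*)\|_\infty\le s_2-s_1$. Since $|m_e|\le1$ and $|d_e|\le2$,
\[
F(\tilde p)\ge F(p(s^*))-4n^2(s_2-s_1)>-1/D .
\]
Started at $\tilde p$, the inner loop takes at most $n$ steps and preserves a common denominator of the coordinates. It returns a set whose surplus exceeds $-1/D$ and is therefore nonnegative.

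\smallskip
Altogether, the errors of Algorithm~\ref{alg:ball} are paid for as follows.
\begin{itemize}
\item For every feasible $x$, all surpluses are nonnegative, so $\cost^+(\cee)\le\sum_eb_e\le2L(x)$.
\item Every edge within a cluster has $x_e<1$. If $x$ is optimal, Lemma~\ref{lem:support} gives $\cost^-(\cee)\le L(x)=C_3$.
\end{itemize}
Since $C_3\le\OPT$, this completes the proof of Theorem~\ref{thm:constrained}(a).\qed

\end{document}
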